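\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Joint Observable Perfect Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observable perfect equilibrium (OPE), introduced by Ganzfried, selects among Nash equilibria by making the opponent tremble only as much as is needed to explain what has been observed. It is known to exist, and to be computable in polynomial time, for one fixed observation in a two-player zero-sum game. We show that in some games an agent who recomputes it after each observation can be exploited for almost the entire payoff range. We then extend the theorem to a single profile that accounts for any finite set of observations jointly. Such a joint OPE exists in every finite $n$-player game with perfect recall. If the game is timeable and all observations are included, every joint OPE is realization equivalent to a perfect Bayesian equilibrium. In that setting, with the timing fixed, there are finitely many joint OPE for almost all payoffs, and exactly one for almost all two-player zero-sum payoffs. With two players, exact computation takes polynomial time in zero-sum games and is PPAD-complete in general. Finally, we answer a question of Ganzfried by making counterfactual regret minimization and fictitious play converge to the set of joint OPE in two-player zero-sum games.
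\end{abstract}

\section{Introduction}

An agent that plays a sequential game against a fallible opponent will sooner or later see a move that its equilibrium says should never happen. Nash equilibrium asks only that the reply deter this move, and many replies usually do. The classical way to choose among them is to let all players make all mistakes with small probability, as in perfect~\cite{Selten}, proper~\cite{Myerson}, and quasi-perfect equilibrium~\cite{vanDamme}. In two-player zero-sum games these can be computed in polynomial time~\cite{FG17,Ganzfried26,MS08,MS10,Zhang26}, as can a variant in which only the opponent trembles~\cite{FS21}. Iterative methods have been developed for several refinements of this kind~\cite{BMT22,FKS17,KLS26}.

Ganzfried~\cite{OPE} proposed a more economical perturbation. Having seen an action, we require only that the opponent's sequences consistent with it have total weight at least $\eps$, and we let him decide how to meet this requirement. A limit of equilibria as $\eps\to0$ is an \emph{observable perfect equilibrium} (OPE). His main theorem is that, for a fixed observation in a two-player zero-sum game, an OPE exists and our part of it can be computed in polynomial time. To our knowledge this is still the strongest result on the concept (see the overview in~\cite{Ganzfried26}). He leaves open the treatment of multiplayer and non-zero-sum games, and whether counterfactual regret minimization (CFR) or fictitious play can be made to converge to an OPE.

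That theorem supplies a different equilibrium for each observation, and the suggested use is to recompute during play. We will see that this is unsafe: in a game with payoffs in $[-2/k,1]$ and value $1/k$ to the opponent, it can concede $1-2/k$. We therefore impose the constraints for many observations together, and obtain one profile for the whole game. Theorem~\ref{th:main} proves that this profile exists for any number of players, determines the complexity of finding it for two players, and shows how to approach it with CFR or fictitious play in two-player zero-sum games. For timeable games with all observations included, it also gives sequential rationality at every information set, although no hidden action is singled out for a tremble. In that setting it extends Ganzfried's uniqueness result from one poker game to almost all two-player zero-sum games, once the timing is fixed.

Throughout, $G$ is a finite $n$-player extensive-form game with perfect recall and positive chance probabilities. We use the \emph{sequence form}~\cite{KMS96}. For a node $h$, let $p(h)$ be the product of the chance probabilities on the path to $h$, and let $s_i(h)$ be the sequence of player $i$'s actions on that path. It is the same sequence $s_i(I)$ at all nodes of an information set $I$ of player $i$, and $Ia$ denotes its extension by action $a$. A \emph{realization plan} is a vector $x_i\ge0$ with $x_i(\emptyset)=1$ and $x_i(s_i(I))=\sum_a x_i(Ia)$. These plans form a polytope $X_i=\{x_i\ge0:F_ix_i=f_i\}$, and we identify strategies that have the same plan. Expected payoffs are sums over the leaves $z$:
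\[
u_i(x)=\sum_z p(z)u_i(z)\prod_l x_l(s_l(z)).
\]

The game is \emph{timeable}~\cite{JSC16} if it has a \emph{timing}: an assignment of positive integers $t(h)$ to nonterminal nodes that is strictly increasing along paths and constant on information sets. Poker games are timeable, and the times can always be taken no larger than the number of nodes. By a \emph{perfect Bayesian equilibrium} we mean a behavioral profile, together with a belief at each information set, that satisfies two conditions. First, at every information set the acting player's continuation strategy is optimal given his belief and the other players' strategies. Second, in every subgame, beliefs obey Bayes' rule at the information sets reached with positive probability from its root. Such a profile is subgame perfect.

\section{Joint Observable Perfect Equilibrium}
\label{se:jope}

An \emph{observation} $o$ consists of a player $i_o$, a nonempty set $S_o$ of his sequences, and a positive integer $d_o$ called its \emph{order}. We write $c_o(x)=\sum_{s\in S_o}x_{i_o}(s)$. A \emph{system} $\cO$ is a finite nonempty set of observations, and $D$ denotes its largest order.

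\begin{definition}
Let $G_\eps$ be the game in which each player $i$ is restricted to
\[
X_i(\eps)=\{x_i\in X_i:\ c_o(x)\ge\eps^{d_o}\text{ for all }o\in\cO\text{ with }i_o=i\}.
\]
A \emph{joint observable perfect equilibrium} (JOPE) for $\cO$ is a limit of Nash equilibria of games $G_{\eps_k}$, where $\eps_k>0$ and $\eps_k\to0$.
\end{definition}

Ganzfried's OPE is the case of one observation about player 1. He also suggests imposing one constraint for each action observed along the current path, which is another special case. At the other extreme we can include everything that any player could ever observe.

\begin{definition}
Fix a timing of $G$. The \emph{full system} contains the following observations.
\begin{itemize}
\item For each information set $I$ of a player $j$, each $h\in I$, and each player $i\ne j$, the set
\[
\{s_i(g):\ g\in I,\ s_l(g)=s_l(h)\text{ for all }l\ne i\},
\]
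with order $t(I)$.
\item For each nonterminal root $h$ of a subgame and each player $i$, the set $\{s_i(h)\}$, with order $t(h)$.
\end{itemize}
\end{definition}

With two players, the first set consists simply of the opponent's sequences that are consistent with $I$. With more players, it records what $j$ would know about $i$ if he knew the remaining players' moves. The second kind of observation reflects that the history is common knowledge at the start of a subgame. The idea of making later trembles rarer is taken from Miltersen and S{\o}rensen~\cite{MS10}.

\begin{theorem}
\label{th:main}
Let $G$ be a finite $n$-player game with perfect recall, and let $\cO$ be a system.
\begin{enumerate}
\item[(a)] A JOPE exists, and every JOPE is a Nash equilibrium.
\item[(b)] If $G$ is timeable and $\cO$ is the full system, then every JOPE is induced by a perfect Bayesian equilibrium.
\item[(c)] Fix a timeable game tree, its chance probabilities, and a timing, and let $\cO$ be the full system. For Lebesgue-almost all payoffs there are finitely many JOPE. If $n=2$, then for almost all zero-sum payoffs there is exactly one.
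\end{enumerate}
Suppose now that $n=2$, that payoffs and chance probabilities are rational, and that orders are given in unary.
\begin{enumerate}
\item[(d)] Computing an exact JOPE takes polynomial time if $G$ is zero-sum, and is PPAD-complete in general.
\item[(e)] If $G$ is zero-sum, then running CFR or fictitious play on a sequence of auxiliary games produces profiles that converge to the set of JOPE. If moreover all observations concern player 1, then $T$ iterations of CFR in total produce a strategy within distance $O(\sqrt{\log T/T})$ of a JOPE strategy of player 2. The constant depends on $G$ and $\cO$.
\end{enumerate}
\end{theorem}

Ganzfried's theorem is the zero-sum, one-observation case of (a) and (d). We prove (a)--(c) in this section and (d)--(e) in the next. The second half of (a) follows his argument.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $q_i$ be the plan of the uniformly random strategy, and let $\gamma>0$ be the smallest entry of any $q_i$. For $\eps\le\gamma$, the compact convex set $X_i(\eps)$ contains $q_i$. Payoffs are multilinear, so $G_\eps$ has an equilibrium by Kakutani's theorem, and compactness gives a JOPE. Any $\hat x_i\in X_i$ is the limit of the plans $(1-\eps/\gamma)\hat x_i+(\eps/\gamma)q_i\in X_i(\eps)$. Passing to the limit in the equilibrium inequalities shows that $\hat x_i$ is not a profitable deviation from a JOPE.
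\end{proof}

The full system may leave many sequences with weight zero. The next lemma shows that it nevertheless determines a belief at every information set, and that the sequences believed possible cannot be too rare.

\begin{lemma}
\label{le:reach}
Let $\cO$ be the full system, let $x$ be feasible in $G_\eps$ with $\eps>0$, and let $I$ be an information set of player $j$. For $h\in I$ put $\pi(h)=p(h)\prod_{i\ne j}x_i(s_i(h))$. Then $R(I)=\sum_{h\in I}\pi(h)$ is positive, and the belief $\mu(h)=\pi(h)/R(I)$ satisfies
\[
x_i(s_i(h))\ge\kappa\,\mu(h)\,\eps^{t(I)}\qquad(h\in I,\ i\ne j),
\]
where $\kappa>0$ depends only on $G$.
\end{lemma}

\begin{proof}
For any $h\in I$ and $i\ne j$, the constraints provide a node $g\in I$ with $x_i(s_i(g))\ge\eps^{t(I)}/|I|$ and $s_l(g)=s_l(h)$ for all $l\ne i$. Making this replacement for each $i\neq j$ in turn leads to a node with $\pi>0$. Now suppose $\mu(h)>0$, and take $g$ as above. Then
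\[
\mu(h)\le\frac{\pi(h)}{\pi(g)}=\frac{p(h)\,x_i(s_i(h))}{p(g)\,x_i(s_i(g))}\le\frac{|I|\,x_i(s_i(h))}{p(g)\,\eps^{t(I)}}.\qedhere
\]
\end{proof}

The difficulty in (b) is that limits of perturbed behavioral strategies need not be sequentially rational. A player may enter an information set solely to satisfy a later constraint, and then choose a bad action there with probability one. We show that this happens only at information sets that no opponent expects him to reach in the future, so that it can be repaired without changing anyone's incentives.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $x^k\to x$ be equilibria of $G_{\eps_k}$. Let $\sigma^k$ be a behavioral profile inducing $x^k$, and define $\pi^k,R^k,\mu^k$ by Lemma~\ref{le:reach}. Pass to a subsequence along which $\sigma^k\to\sigma$, $\mu^k\to\mu$, and $x^k_j(s_j(I))/\eps_k^{t(I)}$ converges in $[0,\infty]$ for each player $j$ and each of his information sets $I$. Call $I$ \emph{heavy} if this limit is positive.

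Suppose that a node $h$ and a player $i$ satisfy
\begin{equation}
\label{eq:heavy}
\liminf_k\ x_i^k(s_i(h))/\eps_k^{t(h)}>0.
\end{equation}
Let $g$ be a node of player $i$ at or below $h$, such that his actions between $h$ and $g$ have positive probability under $\sigma$. Then $x_i^k(s_i(g))/x_i^k(s_i(h))$ has a positive limit and $t(g)\ge t(h)$, so the information set of $g$ is heavy. We will use three cases in which \eqref{eq:heavy} holds:
\begin{enumerate}
\item[(i)] $h$ lies in a heavy information set of $i$, by definition;
\item[(ii)] $h$ belongs to another player and $\mu(h)>0$, by Lemma~\ref{le:reach};
\item[(iii)] $h$ is the root of a subgame, by the constraint for $h$.
\end{enumerate}
For an information set $I$ of player $j$, let $U_I(\rho)$ be his expected payoff from the continuation strategy $\rho$, given $\mu$ and $\sigma_{-j}$. Define $U_I^k$ in the same way from $\mu^k$ and $\sigma^k_{-j}$, so that $U^k_I\to U_I$.

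We first show that $\sigma_j$ maximizes $U_I$ when $I$ is heavy. Fix $\rho$. For a sequence $s$ of player $j$ that contains an action at $I$, let $r(s)$ and $r'(s)$ be the products of its action probabilities from $I$ onward under $\sigma_j$ and $\rho$, respectively. Set both to zero on his other sequences. Put $m_k=x_j^k(s_j(I))$ and
\[
x_j'=x_j^k+\tfrac12m_k(r'-r).
\]
Then $F_jx'_j=f_j$, and only coordinates $s$ with $r(s)>0$ can have decreased. For these, $x_j^k(s)/m_k\to r(s)$, so $x_j'(s)\ge m_kr(s)/3$ for large $k$. An observation containing such an $s$ arises from a node strictly below $I$. Its threshold is therefore at most $\eps_k^{t(I)+1}$, which is $o(m_k)$ because $I$ is heavy. Hence $x'_j\in X_j(\eps_k)$ for large $k$. Deviating to $x_j'$ gains
\[
\tfrac12m_kR^k(I)\bigl(U_I^k(\rho)-U_I^k(\sigma_j)\bigr).
\]
This gain is nonpositive and $m_kR^k(I)>0$. Dividing and taking limits gives $U_I(\rho)\le U_I(\sigma_j)$.

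Next we define a profile $\sigma^*$, which equals $\sigma$ at heavy information sets. We treat the remaining sets $I$ in decreasing order of time, choosing at each an action that maximizes $U_I$ given its owner's later play under $\sigma^*$. We claim that $\sigma_j^*$ maximizes $U_I$ at every information set $I$ of player $j$. If $I$ is heavy, then (i) gives $U_I(\sigma_j^*)=U_I(\sigma_j)$, which is maximal. Otherwise we use the usual one-shot deviation argument~\cite{HJS96}. Let $I'$ be an information set of $j$ with $s_j(I')=Ia$. Starting from the belief $\mu^k$ on $I$, action $a$ leads to $g\in I'$ with probability $\mu^k(g)R^k(I')/R^k(I)$. In the limit these probabilities are proportional to $\mu$ on $I'$. The payoff from choosing $a$ and continuing with $\rho$ is thus a constant plus a nonnegative combination of the values $U_{I'}(\rho)$. The claim follows by backward induction.

By (ii), if play starts from the belief at $I$ and the other players follow $\sigma$, then they move only at heavy sets, whatever $j$ does. So $U_I$ is unchanged when $\sigma_{-j}$ is replaced by $\sigma^*_{-j}$, and $(\sigma^*,\mu)$ is sequentially rational.

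By (iii), $\sigma^*$ and $\sigma$ induce the same play from the root of any subgame. On each information set in that subgame, the probabilities of reaching its nodes from the root under $\sigma^k$ are a multiple of $\mu^k$, by perfect recall. Taking limits gives Bayes' rule wherever the information set is reached with positive probability. Finally, every information set $I$ of a player $j$ with $x_j(s_j(I))>0$ is heavy, so $\sigma^*$ induces $x$.
\end{proof}

Part (b) cannot be strengthened to sequential equilibrium~\cite{KW82}. Let player 1 choose Out, Direct, or In. After In he sees a fair coin and chooses Stop or Go. Out and Stop end the game, while Direct and Go lead to player 2's only information set. Player 1 receives $0$ from Out and $-10$ from Direct. After In he receives $-2$ for Go on heads or Stop on tails, and $-4$ otherwise. Player 2 receives $0$ from L, while R pays him $2$ at the tails node and $-1$ at the other two nodes. The only nontrivial constraint is on the total weight of Direct and the two Go sequences. The unique cheapest way to meet it is to play In and always Go, at a cost of $3/2$ per unit of weight. Player 2 then assigns probability $1/2$ to tails, so he plays R in every JOPE. In a sequential equilibrium player 1 goes on heads and stops on tails. Consistent beliefs then give tails probability zero, and player 2 plays L.

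We turn to selection. Kreps and Wilson~\cite{KW82} showed that generic games have finitely many equilibrium \emph{outcomes}, which leaves room for a continuum of replies to a mistake. Part (c) concerns realization plans, which include those replies. Its proof combines a dimension count in the style of Govindan and Wilson~\cite{GW01} with the semialgebraic treatment of limits due to Blume and Zame~\cite{BZ94}. We use three standard facts about a nonempty semialgebraic set $E$~\cite{BCR98}. If the nonempty fibers of a semialgebraic map on $E$ all have dimension at most (at least) $m$, then $\dim E$ is at most (at least) $m$ plus the dimension of the image. The frontier $\overline E\setminus E$ has smaller dimension than $E$. Every point of the frontier is the endpoint of a continuous curve that otherwise lies in $E$.

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Let $x$ be feasible in $G_\eps$. For a direction $\xi=(\xi_i)$ with $F_i\xi_i=0$ for all $i$, define
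\[
\Delta_\xi(h)=\sum_i\xi_i(s_i(h))\prod_{l\ne i}x_l(s_l(h)).
\]
We claim that the linear map $\xi\mapsto(\Delta_\xi(z))_z$ is injective. The value of $\Delta_\xi$ at a decision node is the sum of its values at the children, and at a chance node it equals the value at each child. So if $\Delta_\xi$ vanishes at the leaves, it vanishes everywhere. Suppose that $\xi\ne0$. Among all players, choose a sequence $Ia$ with $\xi_j(Ia)\ne0$ and $t(I)$ minimal. Lemma~\ref{le:reach} gives $h\in I$ with $\pi(h)>0$. By minimality $\xi_i(s_i(h))=0$ for $i\ne j$. At the child $ha$ we thus have $\Delta_\xi(ha)=\xi_j(Ia)\pi(h)/p(h)\ne0$. This proves the claim.

Let $\cU$ be the vector space of all payoffs, or of all zero-sum payoffs when $n=2$. Consider the semialgebraic set
\[
E=\{(\eps,u,x):\ 0<\eps\le\gamma,\ u\in\cU,\ x\text{ is an equilibrium of }G_\eps\text{ with payoffs }u\}.
\]
Split $E$ into finitely many pieces according to which inequalities defining the sets $X_i(\eps)$ are tight at $x$. For one piece, let $L=\prod_iL_i$ be the space of directions $\xi$ that satisfy $F_i\xi_i=0$ and keep those inequalities tight. It does not depend on $\eps$ or $x$. The pairs $(\eps,x)$ occurring in the piece form a set of dimension at most $1+\dim L$.

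Player $i$ can move a little in both directions along any $\xi_i\in L_i$. Equilibrium therefore requires
\[
\sum_zp(z)u_i(z)\Delta_{(\xi_i,0)}(z)=0\qquad\text{for all }i\text{ and all }\xi_i\in L_i.
\]
For unrestricted payoffs, the claim shows that these are $\dim L_i$ independent linear conditions on each $u_i$. For zero-sum payoffs they say that $\sum_zp(z)u_2(z)\Delta_\xi(z)=0$ for all $\xi\in L$. In both cases, given $(\eps,x)$, the vector $u$ lies in a subspace of $\cU$ of codimension $\dim L$. Hence $\dim E\le\dim\cU+1$.

If $x$ is a JOPE for $u$, then $(0,u,x)$ lies in the frontier of $E$, which has dimension at most $\dim\cU$. The payoffs $u$ over which the frontier has an infinite fiber thus form a semialgebraic set of dimension less than $\dim\cU$. This set has measure zero, which proves finiteness.

Now fix two-player zero-sum payoffs. Each JOPE $x$ is the endpoint of a continuous curve of perturbed equilibria. By the intermediate value theorem, the distance from $x$ to the equilibrium set of $G_\eps$ tends to zero as $\eps\to0$, and not only along a sequence. These equilibrium sets are convex, so the set of JOPE is convex. A nonempty finite convex set is a single point.
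\end{proof}

\section{Algorithms}
\label{se:alg}

In this section there are two players and the data are rational. We write $u_i(x)=x_i^TA_ix_{-i}$. A \emph{$\delta$-equilibrium} is a feasible profile at which the players' gains from best responding sum to at most $\delta$. Constants in $O(\cdot)$ may depend on $G$ and $\cO$. We will use Hoffman's bound~\cite{Hoffman}: the distance from a point to the solution set of a consistent linear system is at most a constant times the largest violation, and the constant does not depend on the right-hand side.

Our first lemma adapts the sign-stability method used for other refinements~\cite{FG17,FGS18,Ganzfried26,MS10} so that it accepts approximate equilibria.

\begin{lemma}
\label{le:round}
There is a rational $\eps_0>0$, computable in polynomial time, such that for $0<\eps\le\eps_0$ every $\eps^{2D+2}$-equilibrium $x$ of $G_\eps$ is within distance $O(\eps)$ of a JOPE. If $\eps$ and $x$ are rational, an exact JOPE can be computed from them in polynomial time.
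\end{lemma}

\begin{proof}
Write player $i$'s observation constraints as $C_ix_i\ge b_i(\eps)$. The primal and dual constraints of his best-response program are
\[
F_ix_i=f_i,\quad C_ix_i-e_i=b_i(\eps),\quad F_i^Tv_i-C_i^Tw_i-r_i=A_ix_{-i},\quad x_i,e_i,w_i,r_i\ge0,
\]
and the duality gap is $x_i^Tr_i+w_i^Te_i$. After splitting the free variables $v_i$ and clearing denominators, the constraints of both players take the form $M\zeta=b(\eps)$, $\zeta\ge0$. Here $M$ is an integer matrix, and the entries of $b$ are integer polynomials of degree at most $D$. For a set $B$ of coordinates, let $Z_B(\eps)$ be the set of solutions supported on $B$.

The set $Z_B(\eps)$ is nonempty exactly when $b(\eps)$ lies in the cone generated by the columns in $B$. This cone is defined by inequalities $a^Tb\ge0$ whose integer vectors $a$ have bit length bounded by an explicit polynomial~\cite[Theorem 10.2]{Schrijver}. So we can compute an integer $K\geq1$ that bounds, for all $B$, the norms $\|a\|_1$, the absolute coefficients of the polynomials $a^Tb(\eps)$, and the absolute row sums of $M$. Let $\eps_0=\min\{\gamma/2,1/(3K^2)\}$. On $(0,\eps_0]$ we have $K\eps/(1-\eps)\le1/2$. Hence each nonzero polynomial $a^Tb(\eps)$ has the sign of its lowest-order term there, and has absolute value at least $\eps^D/2$.

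Extend $x$ to a solution $\zeta$ using optimal dual variables. The two duality gaps sum to at most $\eps^{2D+2}$, so in each pair $(x_i(s),r_i(s))$ and each pair $(w_o,e_o)$ one member is at most $\eps^{D+1}$. Set that member to zero to obtain $\zeta'$, and let $B$ be the set of remaining coordinates. Then $\|M\zeta'-b(\eps)\|_\infty\le K\eps^{D+1}$. Every inequality of the cone for $B$ therefore satisfies
\[
a^Tb(\eps)\ge-K^2\eps^{D+1}>-\eps^D/2,
\]
so its polynomial is nonnegative throughout $[0,\eps_0]$. Thus $Z_B(\eps')$ is nonempty for all $\eps'\in[0,\eps_0]$. Its points have duality gap zero, and so give equilibria of $G_{\eps'}$.

By Hoffman's bound every point of $Z_B(0)$ is within $O(\eps')$ of $Z_B(\eps')$, and hence gives a JOPE. By the same bound $\zeta'$ is within $O(\eps)$ of $Z_B(0)$. Both $B$ and a point of $Z_B(0)$ are found by linear programming.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(d)]
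In the zero-sum case, we solve $G_{\eps_0}$ by linear programming and apply Lemma~\ref{le:round}.

In general, let $\Psi(x)_i$ be the Euclidean projection of $x_i+A_ix_{-i}$ onto $X_i(\eps_0)$. This is a self-map of a rational polytope. It is computable in polynomial time by convex quadratic programming, and its Lipschitz constant is at most exponential in the input size. For such maps, finding $x$ with $\|\Psi(x)-x\|_\infty\le\eta$, with $\eta$ given in binary, is in PPAD~\cite{EY10}. For any $\hat x_i\in X_i(\eps_0)$, the projection inequality $(x_i+A_ix_{-i}-\Psi(x)_i)^T(\hat x_i-\Psi(x)_i)\le0$ gives
\[
(\hat x_i-x_i)^TA_ix_{-i}\le\eta\bigl(\|\hat x_i-\Psi(x)_i\|_1+\|A_ix_{-i}\|_1\bigr).
\]
So an $\eta$ of polynomial bit length yields an $\eps_0^{2D+2}$-equilibrium, and Lemma~\ref{le:round} applies. Hardness follows from (a), since finding a Nash equilibrium of a bimatrix game is PPAD-hard~\cite{CDT09}.
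\end{proof}

For the rest of this section $G$ is zero-sum. We write $x=x_1$, $y=x_2$, and $A=A_2$, and we let $v^*$ be the value to player 2. When only player 1 trembles, as in~\cite{OPE}, the parameter $\eps$ can be eliminated. Think of paying player 1 a subsidy $w_o\ge0$ per unit of $c_o$, and define
\[
\Phi(y,w)=\min_{x\in X_1}\Bigl(y^TAx-\sum_ow_oc_o(x)\Bigr),\qquad W_d(w)=\sum_{o:\,d_o=d}w_o.
\]
The function $\Phi$ is nonincreasing in $w$, and its maximum is $v^*$. For one observation, $w$ is the dual variable in Ganzfried's linear program.

\begin{proposition}
\label{pr:lex}
Suppose that all observations concern player 1. Then $y$ is a JOPE strategy of player 2 if and only if, for some $w$, the pair $(y,w)$ lexicographically maximizes $(\Phi,W_1,\dots,W_D)$ over $X_2\times\mathbb{R}_{\geq 0}^{\cO}$.
\end{proposition}

\begin{proof}
For $\eps\le\gamma$, linear programming duality gives
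\[
\min_{x\in X_1(\eps)}y^TAx=\max_{w\ge0}\Bigl(\Phi(y,w)+\sum_d\eps^dW_d(w)\Bigr).
\]
So player 2's optimal strategies in $G_\eps$ are obtained by maximizing $\phi+\sum_d\eps^dW_d(w)$ over the polyhedron $\{(y,w,\phi):y\in X_2,\ w\ge0,\ \phi\le\Phi(y,w)\}$. This polyhedron contains no line and does not depend on $\eps$. For small $\eps$, the sign of the objective on each extreme ray, and on each difference of two vertices, is the sign of the first nonzero entry of $(\phi,W_1,\dots,W_D)$. The optimal face is therefore the set of lexicographic maximizers for all small $\eps$. Its projection onto $y$ is closed, so it contains every JOPE strategy. Conversely, any $y$ in the projection can be paired with a convergent sequence of optimal strategies of player 1.
\end{proof}

Thus player 2 seeks the largest subsidies that he could pay while still securing the value of the game. We will locate them by bisection, a device also used in convex bilevel optimization~\cite{WSJ24}. For general systems we will move the constraints into the payoffs, as Davis, Waugh, and Bowling do for CFR with strategy constraints~\cite{DWB19}.

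Both constructions give the players new information sets that are preceded by no move of their own. They add to $y^TAx$ terms of the form $\theta\,x_i(s)\Pr[b]$, where $b$ is an action at a new information set of player $i$'s opponent. The result is an ordinary zero-sum game of polynomial size with perfect recall. Indeed, let chance choose uniformly either $G$ or one of the added terms. In the branch for a term, player $i$ moves along $s$ at his usual information sets, with any departure ending the game, and then his opponent moves at the new set. The payoff is $\theta$ if $s$ and $b$ are played, and zero otherwise. Finally, multiply all payoffs by the number of branches. In such a game CFR finds a $\delta$-equilibrium in $O(\delta^{-2})$ iterations~\cite{CFR}, and fictitious play finds one in finitely many~\cite{Robinson}.

\begin{proof}[Proof of Theorem~\ref{th:main}(e)]
Scale player 2's payoffs to $[0,1]$. First let $\cO$ be arbitrary, and let $\eps\le\gamma/2$. For each observation about his opponent, a player chooses a number $w_o\in[0,2/\gamma]$ by randomizing at a new binary information set. Player 2 receives
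\[
y^TAx+\sum_{o:\,i_o=1}w_o\bigl(\eps^{d_o}-c_o(x)\bigr)-\sum_{o:\,i_o=2}w_o\bigl(\eps^{d_o}-c_o(y)\bigr).
\]
Take a $\delta$-equilibrium of this game, and let $\nu_1$ and $\nu_2$ be the total amounts by which its plans $x$ and $y$ violate their constraints. Each player could deviate to a feasible plan and charge the maximum rate on exactly the constraints that his opponent violates. Hence
\[
y'^TAx-y^TAx'+\tfrac2\gamma(\nu_1+\nu_2)\le\delta\qquad\text{for all }x'\in X_1(\eps),\ y'\in X_2(\eps).
\]
Mix player $i$'s plan with $q_i$, giving $q_i$ weight $\min\{1,2\nu_i/\gamma\}$. The new plan is feasible, because $q_i$ satisfies every constraint with slack at least $\gamma/2$. Its payoff against any opposing plan changes by at most $2\nu_i/\gamma$. The new profile is thus a $\delta$-equilibrium of $G_\eps$. Taking $\delta=\eps^{2D+2}$ and $\eps\to0$, we obtain convergence from Lemma~\ref{le:round}.

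Now suppose that all observations concern player 1. By Proposition~\ref{pr:lex} only the ranking of the orders matters, so we may assume that each of $1,\dots,D$ occurs. Given budgets $\beta\in\mathbb{R}_{\geq0}^D$, let $H(\beta)$ be the game with payoff $y^TAx-\sum_ow_oc_o(x)$ in which player 2 also chooses $w\ge0$ with $W_d(w)=\beta_d$ for all $d$. He does so by randomizing over the observations of order $d$ at one new information set for each $d$. A $\delta$-equilibrium gives a pair $(y,w)$ with $\Phi(y,w)$ within $\delta$ of the value of $H(\beta)$. We can evaluate $\Phi(y,w)$ by one best-response computation.

Fix $\delta\le1/(D+1)$. Solve $H(0)$ to accuracy $\delta$, store the resulting pair, and let $\lambda_0\in[v^*-\delta,v^*]$ be its value of $\Phi$. Put $\lambda_d=\lambda_0-d\delta$. For $d=1,\dots,D$, determine $\beta_d$ as follows.
\begin{itemize}
\item Start with the interval $[\underline\beta,\overline\beta]=[0,3|\cO|]$.
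\item While its length exceeds $\delta$, solve $H(\beta_1,\dots,\beta_{d-1},m,0,\dots,0)$ to accuracy $\delta$, where $m$ is the midpoint. If the resulting pair has $\Phi\ge\lambda_d$, store it and set $\underline\beta=m$. Otherwise set $\overline\beta=m$.
\item Set $\beta_d=\underline\beta$.
\end{itemize}
The output is the last stored pair. To analyze it, let $(v^*,\beta_1^*,\dots,\beta_D^*)$ be the lexicographic maximum in Proposition~\ref{pr:lex}, and put
\[
P_d(\lambda)=\{(y,w):\ y\in X_2,\ w\ge0,\ \Phi(y,w)\ge\lambda,\ W_e(w)=\beta_e\text{ for }e\le d\}.
\]
Define $P_d^*$ in the same way from $v^*$ and $\beta^*$. The condition $\Phi\ge\lambda$ is one linear inequality for each pure strategy of player 1. So for fixed $d$, these sets are defined by linear systems that differ only in their right-hand sides. We also have $\Phi(y,w)\le1-w_o$ for every $o$, and all $\lambda_d\ge-1$. Hence $w_o\le2$ on all the sets that we consider.

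After stage $d$ the stored pair lies in $P_d(\lambda_d)$. We show by induction that $|\beta_d-\beta_d^*|=O(\delta)$. For $\lambda\in\{\lambda_{d-1},\lambda_d\}$, the set $P_{d-1}(\lambda)$ contains the pair stored before stage $d$. By the induction hypothesis and Hoffman's bound, applied in both directions, its Hausdorff distance from $P^*_{d-1}$ is $O(\delta)$. So the maximum $\psi(\lambda)$ of $W_d$ on $P_{d-1}(\lambda)$ is within $O(\delta)$ of $\beta_d^*$.

The stored pair shows that $\beta_d\le\psi(\lambda_d)$. Throughout stage $d$, the game $H(\beta_1,\dots,\beta_{d-1},\overline\beta,0,\dots,0)$ has value less than $\lambda_d+\delta=\lambda_{d-1}$. This holds initially by the bound $w_o\le2$, and afterward by the update rule. Lowering subsidies cannot decrease $\Phi$, so it follows that $\psi(\lambda_{d-1})<\overline\beta$. Therefore
\[
\psi(\lambda_{d-1})-\delta\le\beta_d\le\psi(\lambda_d),
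\]
which completes the induction.

By Hoffman's bound the output is within $O(\delta)$ of $P_D^*$, whose projection is the set of JOPE strategies of player 2. We have solved at most $1+D\lceil\log_2(3|\cO|/\delta)\rceil$ games, whose sizes and payoff ranges are bounded independently of $\delta$. With CFR this takes $O(\delta^{-2}\log(1/\delta))$ iterations, which gives the stated rate.
\end{proof}

The bisection procedure never needs to know how small $\eps$ must be, and the exponent in its rate does not deteriorate with $D$. It also has a guarantee with no hidden constant. Its output satisfies $\beta_1\ge\beta_1^*-\delta$, because $\lambda_0\le v^*$, and
\[
y^TAx\ge v^*+\sum_ow_oc_o(x)-(D+1)\delta\qquad\text{for every }x\in X_1.
\]

\section{One-step games and no-limit poker}
\label{se:poker}

We now compare joint and separate perturbations in the zero-sum \emph{one-step games} of~\cite{OPE}. Player 1 learns a type $\tau$, drawn uniformly from $k\ge2$ possibilities, and chooses an action $a$. Player 2 sees only $a$ and responds. Let $u(\tau,a,y)$ be player 1's expected payoff against $y$, and define
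\[
V_\tau(y)=\max_au(\tau,a,y),\qquad m_a(y)=\min_\tau\bigl(V_\tau(y)-u(\tau,a,y)\bigr).
\]
The \emph{margin} $m_a(y)$ is the least that any type loses by choosing $a$; it is analogous to the margin used in subgame solving~\cite{Moravcik16}. Let $m_a^*$ be its maximum over player 2's Nash strategies.

With the timing by depth, the nontrivial constraints of the full system are Ganzfried's constraints for all actions $a$, with a common order. In this section JOPE refers to this system. We have
\[
\Phi(y,w)=-\frac1k\sum_\tau\max_a\bigl(u(\tau,a,y)+kw_a\bigr).
\]
This equals $v^*$ exactly when $y$ is a Nash strategy and $kw_a\le m_a(y)$ for all $a$. By Proposition~\ref{pr:lex}, the OPE strategies for $a$ are the Nash strategies that maximize $m_a$, and the JOPE strategies are those that maximize $\sum_am_a$.

The margins of different actions can compete for the same resource, much as subgames compete for the opponent's ``gifts'' in safe subgame solving~\cite{BS17}. This is what makes recomputation dangerous.

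\begin{proposition}
\label{pr:unsafe}
For every $k\ge4$ there is a zero-sum one-step game, with payoffs in $[-2/k,1]$ and value $1/k$ to player 1, in which player 1 can obtain $1-2/k$ against any agent that answers each action according to an OPE for that action.
\end{proposition}

\begin{proof}
Let $1/k<\rho\le1$. The types are $1,\dots,k$ and the actions are $0,1,\dots,k$. After action $0$, player 2 names a type, and player 1 receives $1$ if it is his own and $0$ otherwise. After action $j\ge1$, player 2 chooses L or R (duplicate these if a common response set is desired). Response L pays player 1 zero. Response R pays him $1-\rho$ if his type is $j$, and $-\rho$ otherwise.

Action $0$ guarantees $1/k$, and always responding L concedes no more. So the value is $1/k$, and for any Nash strategy $y$ the number $V_\tau(y)$ equals the probability $y_0(\tau)$ of naming $\tau$. Suppose that $y$ plays R after $j$ with probability $\alpha$. Bounding the minimum over types by the average gives
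\[
m_j(y)\le(1-\alpha)/k+\alpha\rho\le\rho,
\]
and the last inequality is strict unless $\alpha=1$. The margin $\rho$ is attained by the Nash strategy that names $j$, plays R after $j$, and plays L elsewhere. Thus $m_j^*=\rho$, and every OPE for $j$ responds to $j$ with R. Against the agent, each type $j$ obtains $1-\rho$ by choosing action $j$. Take $\rho=2/k$.
\end{proof}

In particular, no single strategy need be an OPE for every action separately, so Theorem~\ref{th:main}(a) would be false with that requirement. We can say exactly how much of each margin one safe strategy can always retain. We can also show that the conflict is exceptional.

\begin{proposition}
\label{pr:helly}
Consider zero-sum one-step games with $k$ types.
\begin{enumerate}
\item[(a)] Some Nash strategy $y$ satisfies $m_a(y)\ge m_a^*/k$ for all actions $a$. The factor $1/k$ is best possible.
\item[(b)] If the vector $V(y)$ is the same for all Nash strategies, then player 2's JOPE strategies are exactly those that are OPE strategies for every action. For almost all payoffs this condition holds, and there is exactly one such strategy.
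\end{enumerate}
\end{proposition}

\begin{proof}
For $V\in\mathbb{R}^k$ let $\varphi_a(V)=\max_y\min_\tau(V_\tau-u(\tau,a,y))$. This function is concave, and the maximization involves only the response to $a$. Let $Q$ be the convex set of vectors $V$ whose average is player 1's value and for which every $\varphi_a(V)\ge0$. A Nash strategy $y$ has $V(y)\in Q$ and $m_a(y)\le\varphi_a(V(y))$. Conversely, given $V\in Q$, choose a maximizing response to each $a$. The resulting $y$ has $V(y)\le V$, while the average of $V(y)$ is at least the value. So $V(y)=V$, the strategy $y$ is Nash, and $m_a(y)=\varphi_a(V)$ for all $a$. In particular $m_a^*=\max_Q\varphi_a$.

Any $k$ of the convex sets $\{V\in Q:\varphi_a(V)\ge m_a^*/k\}$, with repetitions allowed, share the average of the corresponding maximizers. They lie in an affine space of dimension $k-1$, so by Helly's theorem all of them have a common point. This proves the bound in (a). For tightness, take $\rho=1$ in the previous construction, which is valid for all $k\ge2$. Then $m_j^*=1$ and $m_j(y)\le y_0(j)$ for all $j\geq1$, and some $y_0(j)$ is at most $1/k$.

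If $Q$ is a single point, then one Nash strategy attains every $m_a^*$. Maximizing the sum of the margins is then the same as maximizing each of them. It remains to treat generic payoffs. Player 1's value is Lipschitz in the payoffs, and hence differentiable almost everywhere. If type $\tau$'s payoffs are multiplied by $1+\eta$ with $|\eta|<1$, the new value is at most the old value plus $\eta V_\tau(y)/k$, for every Nash strategy $y$. At a point of differentiability, $V_\tau(y)/k$ must therefore equal the derivative in $\eta$, which does not depend on $y$. Uniqueness follows from Theorem~\ref{th:main}(c).
\end{proof}

As an application, consider the \emph{no-limit clairvoyance game}~\cite{CA06}. The pot is 1, and player 1 holds a winning or a losing hand with equal probability. He may check or bet an integer $a\in\{1,\dots,N\}$, and player 2 calls a bet of $a$ with some probability $\alpha_a$. Player 1 has a unique Nash strategy, and player 2's Nash strategies are given by $\frac1{1+a}\le\alpha_a\le\frac N{a(N+1)}$~\cite{OPE}. Ganzfried showed that OPE selects $\alpha_1=5/9$ when $N=2$. We can now treat all stacks and bets together.

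\begin{proposition}
For every $N\geq1$, the no-limit clairvoyance game has a unique JOPE. Player 2's strategy in it is an OPE strategy for every bet, and is given by
\[
\alpha_a=\frac{2N+1}{(N+1)(2a+1)}.
\]
\end{proposition}

\begin{proof}
Measure payoffs without the ante. A bet of $a$ yields $1+a\alpha_a$ with a winning hand and $1-(1+a)\alpha_a$ with a losing hand. Against every Nash strategy, the two hands are worth $1+\frac N{N+1}$ and $0$. So Proposition~\ref{pr:helly}(b) applies, and
\[
m_a=\min\Bigl\{\frac N{N+1}-a\alpha_a,\ (1+a)\alpha_a-1\Bigr\}.
\]
The first term decreases in $\alpha_a$ and the second increases. They agree at the stated probability, where both equal $\frac{N-a}{(N+1)(2a+1)}\ge0$. That probability therefore lies in the Nash interval and is the unique maximizer.
\end{proof}

\section{Conclusion}

We extended the existence theorem for observable perfect equilibrium from one observation in a two-player zero-sum game to any finite system of observations in any finite game with perfect recall. The result is a single Nash equilibrium, whereas separately computed responses can combine into a highly exploitable strategy. In timeable games with the full system, it is induced by a perfect Bayesian equilibrium and is determined up to finitely many choices for almost all payoffs. For two players we settled the complexity of exact computation, and for zero-sum payoffs we showed that standard iterative solvers suffice.

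Several questions remain. Our proofs of sequential rationality and generic finiteness use a timing, and the selected equilibrium may depend on it. We have given no algorithm for three or more players. Our fast convergence rate requires that only one player trembles, and it would be useful to obtain it when both do. Finally, the constant in that rate depends on the game, and experiments will be needed to see how large it is in realistic forms of poker.

\begin{thebibliography}{99}
\small
\bibitem{BMT22} M. Bernasconi, A. Marchesi, and F. Trov\`o. Last-iterate convergence to trembling-hand perfect equilibria. arXiv:2208.08238, 2022.
\bibitem{BZ94} L. Blume and W. Zame. The algebraic geometry of perfect and sequential equilibrium. \emph{Econometrica}, 62, 1994.
\bibitem{BCR98} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BS17} N. Brown and T. Sandholm. Safe and nested subgame solving for imperfect-information games. In \emph{NIPS}, 2017.
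\bibitem{CA06} B. Chen and J. Ankenman. \emph{The Mathematics of Poker}. ConJelCo, 2006.
\bibitem{CDT09} X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56, 2009.
\bibitem{DWB19} T. Davis, K. Waugh, and M. Bowling. Solving large extensive-form games with strategy constraints. In \emph{AAAI}, 2019.
\bibitem{EY10} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39, 2010.
\bibitem{FG17} G. Farina and N. Gatti. Extensive-form perfect equilibrium computation in two-player games. In \emph{AAAI}, 2017.
\bibitem{FGS18} G. Farina, N. Gatti, and T. Sandholm. Practical exact algorithm for trembling-hand equilibrium refinements in games. In \emph{NeurIPS}, 2018.
\bibitem{FKS17} G. Farina, C. Kroer, and T. Sandholm. Regret minimization in behaviorally-constrained zero-sum games. In \emph{ICML}, 2017.
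\bibitem{FS21} G. Farina and T. Sandholm. Equilibrium refinement for the age of machines: The one-sided quasi-perfect equilibrium. In \emph{NeurIPS}, 2021.
\bibitem{OPE} S. Ganzfried. Observable perfect equilibrium. In \emph{GameSec}, 2023. arXiv:2210.16506.
\bibitem{Ganzfried26} S. Ganzfried. Polynomial-time computation of extensive-form proper equilibria in two-player zero-sum games. arXiv:2611.07089, 2026.
\bibitem{GW01} S. Govindan and R. Wilson. Direct proofs of generic finiteness of Nash equilibrium outcomes. \emph{Econometrica}, 69, 2001.
\bibitem{HJS96} E. Hendon, H. J. Jacobsen, and B. Sloth. The one-shot-deviation principle for sequential rationality. \emph{Games and Economic Behavior}, 12, 1996.
\bibitem{Hoffman} A. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.
\bibitem{JSC16} S. Jakobsen, T. S{\o}rensen, and V. Conitzer. Timeability of extensive-form games. In \emph{ITCS}, 2016.
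\bibitem{KMS96} D. Koller, N. Megiddo, and B. von Stengel. Efficient computation of equilibria for extensive two-person games. \emph{Games and Economic Behavior}, 14, 1996.
\bibitem{KW82} D. Kreps and R. Wilson. Sequential equilibria. \emph{Econometrica}, 50, 1982.
\bibitem{KLS26} O. Kub\'i\v{c}ek, V. Lis\'y, and T. Sandholm. Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131, 2026.
\bibitem{MS08} P. B. Miltersen and T. S{\o}rensen. Fast algorithms for finding proper strategies in game trees. In \emph{SODA}, 2008.
\bibitem{MS10} P. B. Miltersen and T. S{\o}rensen. Computing a quasi-perfect equilibrium of a two-player game. \emph{Economic Theory}, 42, 2010.
\bibitem{Moravcik16} M. Morav\v{c}\'ik, M. Schmid, K. Ha, M. Hlad\'ik, and S. Gaukrodger. Refining subgames in large imperfect information games. In \emph{AAAI}, 2016.
\bibitem{Myerson} R. Myerson. Refinements of the Nash equilibrium concept. \emph{International Journal of Game Theory}, 7, 1978.
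\bibitem{Robinson} J. Robinson. An iterative method of solving a game. \emph{Annals of Mathematics}, 54, 1951.
\bibitem{Schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{Selten} R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory}, 4, 1975.
\bibitem{vanDamme} E. van Damme. A relation between perfect equilibria in extensive form games and proper equilibria in normal form games. \emph{International Journal of Game Theory}, 13, 1984.
\bibitem{WSJ24} J. Wang, X. Shi, and R. Jiang. Near-optimal convex simple bilevel optimization with a bisection method. arXiv:2402.05415, 2024.
\bibitem{Zhang26} B. H. Zhang, I. Anagnostides, K. Fragkia, M.-F. Balcan, and T. Sandholm. The complexity of proper equilibrium in extensive-form and polytope games. arXiv:2602.10096, 2026.
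\bibitem{CFR} M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In \emph{NIPS}, 2007.
\end{thebibliography}
\end{document}
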